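\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Bayes Consistency and an Order Barrier\\ for Finite-Nudge Equilibrium Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

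\begin{document}
\maketitle

\begin{abstract}
We determine exactly which finite-nudge versions of Equilibrium Propagation (EP) lead an expressive thermal network to the correct supervised prediction. The plain two-phase rule does so at every nudge $\beta>0$ and temperature $T>0$, for nonconvex energies and noisy labels. The excess risk of the mean output is at most $1/\beta+\chi$ times the excess free-energy contrast, where $\chi$ bounds the output susceptibility, and this constant is sharp. The cause is a Galilean symmetry, which also yields convergence of the single-sample rule from every initialization in a class of finite nonconvex networks. We then prove a converse. Among all finite combinations of real nudges, the only other consistent protocols have an objective that dominates the loss, and they succeed by freezing the output. Consequently, no protocol of second or higher order is consistent. Centered EP, the standard remedy for finite-nudge bias, has a low-temperature optimum that predicts $p/(2-2p)$ in place of a label probability $p<1/2$, however small its nudge.
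\end{abstract}

\section{Introduction}

Backpropagation assigns credit with a separate backward computation \citep{rumelhart1986}, which neural circuits and analog hardware do not readily supply. Energy based models avoid it. Boltzmann machines \citep{ackley1985}, Contrastive Hebbian Learning \citep{movellan1991} and Equilibrium Propagation (EP) \citep{scellier2017} compare local statistics in a free phase with those in a phase that is pushed toward the target. In EP the push has strength $\beta$, and the normalized contrast tends to the supervised gradient as $\beta\to0$.

A noisy device needs a finite nudge, and much work has gone into removing the resulting bias. The two-phase rule has a gradient error of order $\beta$ \citep{zucchet2022}. Centered nudging lowers it to order $\beta^2$ \citep{laborieux2021}, which improves the tradeoff against thermal noise \citep{de2026}. Higher-order differences lower it further \citep{chen2025}, and complex nudges remove it in holomorphic networks \citep{laborieux2022}. Positive and negative nudges descend lower and upper bounds on the loss \citep{scellier2023}. In structured prediction, the related ramp loss is consistent when the perturbation vanishes relative to the scale of the energy \citep{mcallester2011}.

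The thermal theory \citep{scellier2017,massar2024} suggests studying the finite nudge in its own right. \citet{litman2025} observed that the two-phase rule is exact gradient descent on a difference $J$ of free energies, and proposed $J$ as a surrogate for the supervised loss. However, $J$ is a lower bound, and the argument there relates its minimizers to supervised minimizers only when the loss can be driven to zero. \citet{zhang2026} identified $J$ as a negative log-likelihood seen through a noisy channel, and showed that symmetric nudging can collapse a learned distribution onto a single outcome. These works leave a basic question open. If the labels are noisy and the nudge is never reduced, which rules solve the supervised problem?

This paper answers the question for every finite combination of real nudges. We read a network's prediction as the thermal mean of its output, and call a protocol consistent if minimizing its objective over all output distributions always gives the Bayes prediction. The answer reverses the ranking by gradient error. The two-phase rule is exactly consistent, while every protocol that cancels the first-order error is inconsistent (Theorem~\ref{thm:class}). Taylor expansion at fixed parameters misses this because an expressive network can adapt its energy landscape to the scale of the nudge.

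For the two-phase rule we prove a sharp calibration inequality in the sense of \citet{bartlett2006}, a version for cross-entropy and other Bregman losses, and a convergence theorem for stochastic learning in finite networks. The qualitative fact behind the first two has classical antecedents. Maximum-likelihood mixtures reproduce the sample mean \citep{lindsay1995}, and optimal rate--distortion codes satisfy a centroid condition \citep{rose1994,banerjee2005}. The converse is our main technical result. It shows that consistency forces an exact symmetry at nontrivial minimizers, and that two different nonzero nudges cannot share this symmetry.

We first set up the objectives and protocols. We then treat the two-phase rule, through its symmetry and through an information-theoretic argument. Finally we classify all protocols and solve the centered rule at low temperature.

\section{The Thermal Setting for Supervised Learning}

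\subsection{From Gibbs Distributions to Predictions}

The state $s=(h,o)$ consists of hidden variables $h$ and an output $o\in\R^m$. An example is a random pair $(x,y)$. Outside Section~\ref{sec:info}, the loss is $\ell(o,y)=\frac12|o-y|^2$.

\begin{definition}[Gibbs Ensembles and Thermal Mean]
Given an energy $E(\theta,x,s)$ and a temperature $T>0$, the ensemble at nudge $\beta$ has density proportional to $e^{-(E+\beta\ell)/T}$. Its free energy is $A(\beta)=-T\log\int e^{-(E+\beta\ell)/T}\dd s$. We write $\rho$ for the law of the output at $\beta=0$. The prediction is its mean $f_\theta(x)$. With $f^\star(x)=\E[y\mid x]$, the excess risk is
\begin{align}
\cR(\theta)=\tfrac12\E|f_\theta(x)-f^\star(x)|^2 .
\end{align}
\end{definition}

\subsection{Contrastive Objectives and Nudging Protocols}

The free-energy contrast depends on the network only through $\rho$:
\begin{align}\label{eq:J}
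J_\beta(\rho;y)=A(\beta)-A(0)=-T\log\int e^{-\beta\ell(o,y)/T}\rho(\dd o).
\end{align}
Its $\theta$-gradient is the nudged average of $\nabla_\theta E$ minus the free average \citep[Theorem~3.1]{litman2025}. We write $\cJ_\beta$ for the expectation of $J_\beta$ over examples, and $\cJ_\beta^\star$ for its infimum over all conditional output laws.

\begin{definition}[Nudging Protocol]
A protocol consists of distinct nonzero real nudges $\beta_1,\dots,\beta_q$ and nonzero real weights $c_1,\dots,c_q$ with $\sum_ic_i\beta_i=1$. It descends
\begin{align}
J^c=\sum_{i=1}^qc_iJ_{\beta_i},\qquad \cJ^c=\E J^c .
\end{align}
It has \emph{order at least two} if $\sum_ic_i\beta_i^2=0$.
\end{definition}

The two-phase rule is $J_\beta/\beta$. Centered EP is $(J_\beta-J_{-\beta})/2\beta$, which also describes the mean update when the sign of the nudge is random. Every real finite-difference formula for the derivative at $\beta=0$ is a protocol.

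\subsection{Regularity Conditions}

We assume that partition functions, $\E|y|^2$ and $\cJ_\beta$ are finite. We say that a network has \emph{susceptibility at most} $\chi$ if, for every input and every force $b\in\R^m$,
\begin{align}\label{eq:chi}
T\log\int e^{b\cdot(o-f_\theta(x))/T}\rho(\dd o)\le\tfrac12\chi|b|^2 .
\end{align}
By Hoeffding's lemma, this holds with $\chi=\Delta^2/4T$ for any energy whose output ranges over a set of diameter $\Delta$. No convexity of $E$ is assumed anywhere.

\section{Exact Consistency of the Two-Phase Rule}\label{sec:two}

Fix $\beta>0$. For $r\in\R^m$, define the \emph{boost} of an energy by
\begin{align}
E^r(h,o)=E(h,o-r)-\beta\,r\cdot o .
\end{align}
It translates the output and applies a force matched to the nudge. Let $\rho^r$ be its free output law.

\begin{lemma}[Boost Identity]\label{lem:boost}
If $\rho$ has mean $f$ and finite exponential moments, then for all $r$ and $y$,
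\begin{align}\label{eq:boost}
J_\beta(\rho^r;y)=J_\beta(\rho;y)-\beta r\cdot(y-f)+\frac\beta2|r|^2+T\log\int e^{\beta r\cdot(o-f)/T}\rho(\dd o).
\end{align}
\end{lemma}

\begin{proof}
The law $\rho^r$ is the translate by $r$ of $M^{-1}e^{\beta r\cdot o/T}\rho(\dd o)$, where $M=\int e^{\beta r\cdot o/T}\rho(\dd o)$. Since
\[
\tfrac12|o+r-y|^2-r\cdot o=\tfrac12|o-y|^2-r\cdot y+\tfrac12|r|^2,
\]
equation \eqref{eq:J} gives $J_\beta(\rho^r;y)=J_\beta(\rho;y)-\beta r\cdot y+\frac\beta2|r|^2+T\log M$. Extracting $\beta r\cdot f$ from $T\log M$ gives the claim.
\end{proof}

Although $J_\beta$ can be a complicated function of the label, a boost changes it by an affine function. This is the Galilean invariance of the viscous Burgers equation, with $y$ as position and $1/\beta$ as time.

\begin{theorem}[Sharp Calibration]\label{thm:cal}
For all $\beta,T>0$, every data distribution, and every network of susceptibility at most $\chi$,
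\begin{align}\label{eq:cal}
\cR(\theta)\le\Big(\frac1\beta+\chi\Big)\big(\cJ_\beta(\theta)-\cJ_\beta^\star\big).
\end{align}
The constant is optimal for every $\beta$, $T$ and $\chi$. The inequality remains true if $\cJ^\star_\beta$ is replaced by the infimum over any family containing the boost of the network by $r(x)=(f^\star(x)-f_\theta(x))/(1+\beta\chi)$.
\end{theorem}

\begin{proof}
Average \eqref{eq:boost} over $y$ given $x$, and apply \eqref{eq:chi} with $b=\beta r$. The boost changes the conditional objective by at most
\[
-\beta r\cdot(f^\star-f_\theta)+\tfrac12\beta(1+\beta\chi)|r|^2 .
\]
For the stated $r(x)$ this equals $-\frac12|f^\star-f_\theta|^2/(1/\beta+\chi)$. Averaging over $x$ proves both inequalities.

For optimality, note that $J_\beta(\rho;y)$ is, up to an additive constant, $-T$ times the log-density of $\rho*\mathcal N(0,(T/\beta)I)$ at $y$. Take one input, $\rho=\mathcal N(f,\chi TI)$ and $y\sim\mathcal N(f^\star,T(\chi+1/\beta)I)$. The excess objective is then $T$ times the divergence between two Gaussians of equal covariance, and \eqref{eq:cal} is an equality.
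\end{proof}

\begin{remark}[The Role of Temperature]
The factor $1/T$ in $\chi=\Delta^2/4T$ cannot be avoided. For labels in $\{0,1\}$, the law $\frac12(\delta_0+\delta_1)$ has $\cJ_\beta\le T\log2$ whatever the label probability. The use of the mean output also matters, since minimizers can retain output variance \citep{zhang2026}.
\end{remark}

\subsection{Convergence in Nonconvex Networks}

Local learning need not find a global minimum of $\cJ_\beta$. When boosts are available as parameter changes, stationarity is enough. Consider
\begin{align}\label{eq:net}
E=\tfrac12|o|^2-o\cdot\big(B\sigma(h)+Vx\big)-\sigma(h)\cdot Wx+U(\vartheta,x,h).
\end{align}
Here $|\sigma|\le S$, and $U$ is $C^2$ in $\vartheta$ with $|\nabla_\vartheta U|\le S$ and $\|\nabla^2_\vartheta U\|\le S$. The hidden variables may be discrete or continuous, and $U$ may describe any recurrent or frustrated Boltzmann machine. We train $\theta=(V,W,\vartheta)$ by
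\begin{align}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta_tg_t,\qquad g_t=\nabla_\theta E(\theta_t,x_t,s_\beta)-\nabla_\theta E(\theta_t,x_t,s_0),
\end{align}
using a fresh example and one Gibbs sample from each phase.

Assume $|x|,|y|\le1$, and let $\lambda$ be the smallest nonzero eigenvalue of $\E xx^\top$. Let $\Pi$ be the $L^2$ projection onto linear functions of $x$, and set $\cE(\theta)=\frac12\E|\Pi(f_\theta-f^\star)|^2$. If $x$ takes finitely many linearly independent values, every function of $x$ is linear and $\cE$ is the full excess risk $\cR$.

\begin{theorem}[Convergence Without a Bias Floor]\label{thm:sgd}
For all $\beta,T>0$ and all $\theta$,
\begin{align}\label{eq:dom}
\cE(\theta)\le\kappa\,|\nabla\cJ_\beta(\theta)|^2,\qquad\kappa=\frac{(1+\beta)^2+\|B\|^2}{2\lambda\beta^2}.
\end{align}
There is a constant $C$, polynomial in $m,S,\|B\|,T$ and $1/T$, such that from every initialization and for every constant step $\eta\le1/(C\kappa)$,
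\begin{align}
\frac1n\sum_{t<n}\E\,\cE(\theta_t)\le\frac{2\kappa\,\cJ_\beta(\theta_0)}{\eta n}+C\kappa\eta .
\end{align}
If instead $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $\cE(\theta_t)\to0$ almost surely.
\end{theorem}

\begin{proof}
Up to terms independent of the state, the boost of \eqref{eq:net} by $r=Rx$ is the change $V\mapsto V+(1+\beta)R$, $W\mapsto W-B^\top R$. Differentiating \eqref{eq:boost} at $R=0$ gives
\begin{align}\label{eq:ward}
(1+\beta)\nabla_V\cJ_\beta-B\,\nabla_W\cJ_\beta=\beta\,\E\big[(f_\theta(x)-y)x^\top\big].
\end{align}
The squared Frobenius norm of the expectation is at least $2\lambda\cE(\theta)$, so Cauchy--Schwarz gives \eqref{eq:dom}.

Given $h$, the output at nudge $\alpha\ge0$ is Gaussian with mean $(B\sigma(h)+Vx+\alpha y)/(1+\alpha)$ and covariance $TI/(1+\alpha)$. Hence $\operatorname{tr}\Cov(\nabla_\theta E)\le mT+\|B\|^2S^2+2S^2$ in both phases. Since $\nabla^2A=\E\nabla^2E-\Cov(\nabla E)/T$, the gradient of $\cJ_\beta$ has a global Lipschitz constant $\Lambda$ of polynomial size.

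The same description shows that $o_\beta-o_0$ is the sum of $\frac{\beta}{1+\beta}(y-f_\theta)$, a term bounded by $4\|B\|S$, and Gaussian noise. Also $|f_\theta-y-Vx|\le\|B\|S+1$, so $\E|f_\theta-y|^2\le2\cE+(\|B\|S+1)^2$. The other components of $g_t$ are bounded. Thus $\E[|g_t|^2\mid\theta_t]\le G(1+\cE(\theta_t))$ for some $G$ of polynomial size. With $C=\Lambda G$,
\begin{align*}
\E[\cJ_\beta(\theta_{t+1})\mid\theta_t]-\cJ_\beta(\theta_t)&\le-\frac\eta\kappa\cE(\theta_t)+\frac{C\eta^2}2\big(1+\cE(\theta_t)\big)\le-\frac\eta{2\kappa}\cE(\theta_t)+\frac{C\eta^2}2 .
\end{align*}
Sum over $t$ and use $\cJ_\beta\ge0$ to obtain the rate.

For the last claim we use \citet[Proposition~3]{bertsekas2000}. Suppose an objective is bounded below with Lipschitz gradient, and its gradient estimates are unbiased with conditional variance $O(1+|\text{gradient}|^2)$. Then, under the stated step sizes, its gradient tends to zero almost surely. We have verified these hypotheses, and \eqref{eq:dom} finishes the proof.
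\end{proof}

\begin{remark}[Connection to Least Squares]
Identity \eqref{eq:ward} holds whether or not $B$ is trained. Individual synaptic updates differ from supervised gradients, yet every fixed point satisfies the exact normal equations $\E[(f_\theta-y)x^\top]=0$.
\end{remark}

\section{Information-Theoretic Calibration}\label{sec:info}

Boosts require an unconstrained output and the squared loss. A second argument removes both requirements. Let outputs and labels lie in a compact convex set $O$ of diameter $\Delta$ in some norm. Assume $\ell(o,y)\ge\frac12\|o-y\|^2$ and, for every $O$-valued random variable $Y$,
\begin{align}\label{eq:bregman}
\E\,\ell(o,Y)=\E\,\ell(\E Y,Y)+\ell(o,\E Y).
\end{align}
This is the bias--variance identity for Bregman divergences \citep{banerjee2005}. The assumptions cover the squared loss. They also cover $\ell(o,y)=\KL(y\|o)$ on the simplex, with the $\ell^1$ norm and $\Delta=2$.

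\begin{theorem}[Calibration for Bregman Losses]\label{thm:bregman}
For all $\beta,T>0$, with $\cJ^\star_\beta$ taken over output laws on $O$,
\begin{align}
\tfrac12\E\|f_\theta-f^\star\|^2\le\Big(\frac1\beta+\frac{\Delta^2}{4T}\Big)\big(\cJ_\beta(\theta)-\cJ_\beta^\star\big).
\end{align}
\end{theorem}

\begin{proof}
Condition on $x$. Draw $y$, and then draw $o$ from the nudged ensemble. Let $\bar\rho$ be the marginal law of $o$ and $\bar f$ its mean. The contrast equals $\beta$ times the nudged loss plus $T$ times the divergence of the nudged law from the free law \citep[Theorem~5.1]{litman2025}. By the chain rule,
\[
\cJ_\beta(\rho)=\beta\,\E\ell(o,y)+T\,I(o;y)+T\,\KL(\bar\rho\|\rho),
\]
where $I$ is mutual information. Let $\hat o=\E[y\mid o]$ have law $\hat\rho$. Apply the Gibbs variational principle with the law of $\hat o$ given $y$ as trial distribution, followed by data processing:
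\[
\cJ_\beta(\hat\rho)\le\beta\,\E\ell(\hat o,y)+T\,I(\hat o;y)\le\beta\,\E\ell(\hat o,y)+T\,I(o;y).
\]
Subtract, and use \eqref{eq:bregman} conditionally on $o$. The Jensen and Pinsker inequalities give
\begin{align*}
\cJ_\beta(\rho)-\cJ_\beta(\hat\rho)\ge\beta\,\E\ell(o,\hat o)+T\,\KL(\bar\rho\|\rho)\ge\frac\beta2\|\bar f-f^\star\|^2+\frac{2T}{\Delta^2}\|\bar f-f_\theta\|^2 .
\end{align*}
Apply the triangle and Cauchy--Schwarz inequalities, and average over $x$.
\end{proof}

\section{The Order Barrier}\label{sec:barrier}

We now ask which other protocols share this property. One input and one scalar output with squared loss suffice to separate them.

\begin{definition}[Consistency]
A protocol is \emph{consistent} if, for every compact interval $O$ and every label law on $O$, each minimizer of $\cJ^c$ over probability laws on $O$ has mean $\E y$.
\end{definition}

The objective is weakly continuous and Gibbs laws are weakly dense. Minimizers therefore exist, and they are exactly the limit points of minimizing sequences of Gibbs laws. Dividing $o$ and $y$ by $\sqrt T$ shows that consistency does not depend on $T>0$.

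The derivative of $J_\tau$ at $\tau=0$ is $\int\ell\,\dd\rho$. Its second derivative is $-\Var_\tau(\ell)/T$, with the variance taken at nudge $\tau$. Taylor's formula gives
\begin{align}\label{eq:peano}
J^c=\int\ell\,\dd\rho-\frac1T\int_\R w(\tau)\Var_\tau(\ell)\,\dd\tau,\qquad w(\tau)=\sum_{i:\ \beta_i/\tau\ge1}c_i|\beta_i-\tau| .
\end{align}
We call a protocol \emph{pessimistic} if $w(\tau)\le0$ for all $\tau\ne0$. The two-phase rule with a negative nudge is an example.

\begin{theorem}[Classification of Nudging Protocols]\label{thm:class}
A protocol is consistent if and only if it is the two-phase rule with a positive nudge or is pessimistic. In the pessimistic case the unique minimizer is the point mass at $\E y$. No protocol of order at least two is consistent.
\end{theorem}

\begin{proof}
The positive two-phase rule is consistent by Theorem~\ref{thm:bregman}, whose proof applies to every law on $O$. For a pessimistic protocol, \eqref{eq:peano} gives
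\[
\cJ^c(\rho)\ge\tfrac12\Var(y)+\tfrac12\int(o-\E y)^2\rho(\dd o),
\]
and $\delta_{\E y}$ attains $\frac12\Var(y)$. Appendix~\ref{app:class} proves that no other protocol is consistent.

A protocol of order at least two has $q\ge2$ and $\int w=\frac12\sum_ic_i\beta_i^2=0$. Since $w(0+)-w(0-)=\sum_ic_i\beta_i=1$, the function $w$ takes positive values. Such a protocol belongs to neither class.
\end{proof}

\begin{remark}[Mechanism of the Barrier]
If $w$ is positive somewhere, a suitable label law rewards an output with several separated values. Consistency then forces a deformation of the minimizer that changes $J^c$ by exactly the prediction error. A boost does this for one nudge, but its force is proportional to that nudge, so it cannot serve two. The conclusion is analogous to the theorem of \citet{godunov1959} that monotone linear difference schemes are at most first-order accurate.
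\end{remark}

\subsection{The Low-Temperature Limit of Centered Nudging}

For centered EP the error can be computed, and it is of order one.

\begin{proposition}[Bias of Centered EP]\label{prop:centered}
Let $O=[0,1]$ and let $y$ be Bernoulli with mean $p\in(0,\frac12)$. As $\beta/T\to\infty$, the mean of every minimizer of the centered objective tends to $a=p/(2-2p)$.
\end{proposition}

\begin{proof}
Write $\ell_y=\ell(\cdot,y)$ and $\mu(g)=\int g\,\dd\mu$. Let $\rho_{\alpha,y}\propto e^{-\alpha\ell_y/T}\rho$ and $\mu_y=\rho_{\beta,y}$. Whenever $\KL(\mu\|\rho)$ is finite,
\begin{align}\label{eq:gibbs}
J_\alpha(\rho;y)=\alpha\mu(\ell_y)+T\,\KL(\mu\|\rho)-T\,\KL(\mu\|\rho_{\alpha,y}).
\end{align}
Suppressing $\rho$, expand
\[
2\beta\cJ^c=(1-p)J_\beta(0)+pJ_\beta(1)-(1-2p)J_{-\beta}(0)-pJ_{-\beta}(0)-pJ_{-\beta}(1).
\]
Apply \eqref{eq:gibbs} to the five terms with $\mu=\mu_0,\mu_1,\mu_0,\mu_1,\mu_0$. The divergences from $\rho$ cancel. Dropping two nonnegative terms and setting $K=(T/\beta)\KL(\mu_0\|\rho_{-\beta,0})$ gives
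\begin{align}
2\cJ^c&\ge\mu_0\big((2-3p)\ell_0+p\ell_1\big)+p\,\mu_1(\ell_0+\ell_1)+(1-2p)K\notag\\
&\ge j_\star+(1-p)\,\mu_0\big((o-a)^2\big)+(1-2p)K,\label{eq:lower}
\end{align}
where $j_\star=(2-3p)\ell_0(a)+p\ell_1(a)+p/4$.

Now take the trial law proportional to $\delta_a+\exp(-\frac\beta T(\frac18-\ell_0(a)))\,\delta_{1/2}$. After division by $\beta$, its contrasts $J_\beta(0)$, $J_{-\beta}(0)$, $J_\beta(1)$, $J_{-\beta}(1)$ tend to $\ell_0(a)$, $-\ell_0(a)$, $\frac14-\ell_0(a)$, $-\ell_1(a)$. Its value $2\cJ^c$ therefore tends to $j_\star$. By \eqref{eq:lower}, minimizers satisfy $\mu_0\to\delta_a$ and $K\to0$.

The derivative $\partial_\alpha J_\alpha(0)=\rho_{\alpha,0}(\ell_0)$ is nonincreasing in $\alpha$, so \eqref{eq:gibbs} gives
\[
K=\frac1\beta\int_{-\beta}^\beta\big(\rho_{\alpha,0}(\ell_0)-\mu_0(\ell_0)\big)\dd\alpha\ge\rho(\ell_0)-\mu_0(\ell_0).
\]
Hence $\limsup\rho(o^2)\le a^2$. On the other hand, $\mu_0$ has a decreasing density with respect to $\rho$, so $\rho(o)\ge\mu_0(o)\to a$. Thus $\rho(o)\to a$.
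\end{proof}

For $p=0.2$ the centered rule predicts $0.125$ in this limit. The two-phase rule predicts $0.2$ at every $\beta,T>0$.

\section{Conclusion}

The error of a gradient estimate and the error of the predictor it trains behave differently under finite nudging. In an expressive thermal network, the two-phase rule has exactly the right optimum, and every real finite-difference protocol that cancels its leading gradient error loses this property. Our results assume equilibrium sampling, and the classification concerns unrestricted output laws. Centered nudging may still be preferable in a network too constrained to adapt its landscape to the nudge.

\appendix

\section{Definable Families}\label{app:omin}

A set or map is \emph{definable} if it is described by a first-order formula over $\R$ using real constants, $+$, $\times$, $<$ and $\exp$. This structure is o-minimal \citep{wilkie1996}. We use three standard consequences \citep[Chapters~3, 6 and~7]{dries1998}.

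\begin{theorem}[Finiteness, Selection and Smoothness]\label{thm:omin}
(i) The members of a definable family of subsets of $\R$ have a uniformly bounded number of connected components. (ii) A definable family of nonempty sets has a definable selection. (iii) A definable map on an open set is $C^2$ on a dense open subset.
\end{theorem}

\section{The Classification: Proof of Necessity}\label{app:class}

Assume that the protocol is consistent and that $w(\tau)>0$ for some $\tau\ne0$. We prove that $q=1$. Then $c_1=1/\beta_1$, and $w(\tau)>0$ forces $\beta_1>0$, which completes Theorem~\ref{thm:class}. The \emph{width} of a law is the diameter of its support.

\subsection{Wide Minimizers with Finitely Many Atoms}

\begin{lemma}\label{lem:wide}
Let $L_0>0$. At $T=1$ there are an interval $O=[0,M]$ and a weakly open set $\mathcal P$ of label laws on $O$, containing a law on $\{0,M\}$, with the following property. For each law in $\mathcal P$, every minimizer has $\cJ^c<\frac12\Var(y)$ and width at least $L_0$.
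\end{lemma}

\begin{proof}
We work on $[0,1]$ at small $T$ and rescale at the end. Let $y$ be Bernoulli with small mean $a>0$, and write $\ell_y=\ell(\cdot,y)$. Put $b=2a$ if $\tau>0$ and $b=0$ if $\tau<0$. Set $d_y=\ell_y(a)-\ell_y(b)$, so that $\tau d_1>0$. For $\rho\propto\delta_a+e^{-\tau d_1/T}\delta_b$, as $T\to0$,
\[
J_\beta(\rho;y)\to\min\{\beta\ell_y(a),\ \tau d_1+\beta\ell_y(b)\}.
\]
This function of $\beta$ has one kink, at $\tau_y=\tau d_1/d_y$. Hence $J^c(\rho;y)\to\ell_y(a)-|d_y|\,w(\tau_y)$. Here $\tau_1=\tau$, while $|\tau_0|=|\tau|(2-a-b)/(a+b)$. Fix $a$ so small that $|\tau_0|>\max_i|\beta_i|$, which gives $w(\tau_0)=0$.

With $\delta=a|d_1|w(\tau)/2$, we obtain $\cJ^c(\rho)<\frac12\Var(y)-\delta$ for all small $T$. At fixed $T$ this is a weakly open condition on the label law.

If a law has width $L$ and $o'$ lies in its support, then $|J_\beta-\beta\ell_y(o')|\le|\beta|L$. Its objective is therefore at least $\frac12\Var(y)-L\sum_i|c_i\beta_i|$. So minimizers have width at least $\delta/\sum_i|c_i\beta_i|$, independently of $T$. Take $T$ small and multiply $o$ and $y$ by $M=T^{-1/2}$.
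\end{proof}

From now on $T=1$. We fix $O$ and $\mathcal P$ using the constant $L_0$ of Lemma~\ref{lem:cancel} below, which depends only on the protocol. The next argument adapts the analyticity argument of \citet{rose1994}.

\begin{lemma}\label{lem:atoms}
There is $k_0$ such that, for every label law on $O$, every minimizer is supported on at most $k_0$ points.
\end{lemma}

\begin{proof}
Let $p$ be the label law and $Z_i(y)=\int e^{-\beta_i\ell(o,y)}\rho(\dd o)$. Perturbing toward point masses shows that a minimizer $\rho$ is supported where
\[
\varphi(o)=-\sum_ic_i\int\frac{e^{-\beta_i(o-y)^2/2}}{Z_i(y)}\,p(\dd y)
\]
attains its minimum over $O$. As $o\to\infty$, the $i$th term has magnitude $\exp(-\beta_io^2/2+O(o))$. The term with the smallest $\beta_i$ dominates, so $\varphi$ is nonconstant for every pair $(p,\rho)$.

These pairs form a weakly compact set, and the entire function $\varphi'$ depends continuously on them in the locally uniform topology. By Hurwitz's theorem, the number of zeros of $\varphi'$ in $O$ is uniformly bounded. Every support point is such a zero or an endpoint of $O$.
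\end{proof}

\subsection{Consistency Forces a Symmetry}

Let $\rho=\sum_{j=1}^k\pi_j\delta_{o_j}$ with $\pi_j>0$ and $o_1<\dots<o_k$. We call an index $j$ \emph{inner} if $1<j<k$. For $g\in\R^k$, write
\[
\av{g}_\beta(y)=\frac{\sum_jg_j\pi_je^{\beta(o_jy-o_j^2/2)}}{\sum_j\pi_je^{\beta(o_jy-o_j^2/2)}} .
\]
A \emph{velocity} is a pair $(u,v)$ specifying $\dot\pi_j=\pi_ju_j$ and $\dot o_j=v_j$, with $\sum_j\pi_ju_j=0$. Its \emph{score} is the derivative of $-J^c(\rho;y)$ along it:
\begin{align}\label{eq:score}
S_{u,v}(y)=y\sum_ic_i\beta_i\av{v}_{\beta_i}+\sum_ic_i\av{u-\beta_ivo}_{\beta_i},
\end{align}
where $vo=(v_jo_j)_j$. The functions $e^{\lambda y}$ and $ye^{\lambda y}$, $\lambda\in\R$, are linearly independent. Clearing denominators shows that, in any identity on $\R$ between scores and affine functions, the two sums in \eqref{eq:score} can be compared separately. Define
\[
\cK=\Big\{v\in\R^k:\ \sum_ic_i\beta_i\av{v}_{\beta_i}\equiv0\Big\}.
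\]
Since $\sum_ic_i\beta_i=1$, every nonzero element of $\cK$ is nonconstant. The next lemma is in the spirit of Osband's principle for elicitable statistics \citep{osband1985}.

\begin{lemma}\label{lem:force}
There are a finite set $\cY\subset O$, a nonempty open set $\cU\subset(0,\infty)^\cY$ of label weights whose normalizations lie in $\mathcal P$, and a $C^2$ family of minimizers $\rho(p)$, $p\in\cU$, with a fixed number $k\ge2$ of atoms, such that the following holds. Call a velocity at $\rho(p)$ \emph{realized} if it is a directional derivative of this family. At every $p\in\cU$, each of these functions on $\R$ is the score of a realized velocity:
\begin{enumerate}
\item[(a)] $y-f$, where $f$ is the mean of $\rho(p)$;
\item[(b)] the score of any velocity with $v_1=v_k=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scores of laws with at most $k_0$ atoms, plus affine functions, form a definable family of real analytic functions. By Theorem~\ref{thm:omin}(i), there is $n\ge2$ such that a member with $n$ zeros vanishes identically. Let $\cY$ consist of $n$ points of $O$, including $0$ and $M$. It suffices to prove the claimed identities on $\cY$.

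By Lemma~\ref{lem:atoms}, the minimizers for $p\in(0,\infty)^\cY$ form a definable family. Theorem~\ref{thm:omin}(ii) and (iii) give a $C^2$ selection with constant $k$ on a nonempty open set $\cU$ whose normalizations lie in $\mathcal P$. Lemma~\ref{lem:wide} gives $k\ge2$.

Put $\mathbf J(p)=(J^c(\rho(p);y))_{y\in\cY}$ and $\Psi(p)=p\cdot\mathbf J(p)$. Since $\Psi(p')\le p'\cdot\mathbf J(p)$ with equality at $p'=p$, we have $\nabla\Psi=\mathbf J$. Thus $H=D\mathbf J$ is symmetric. Shrink $\cU$ so that $H$ has constant rank. The level set of $\mathbf J$ through $p$ is then a manifold with tangent space $\ker H(p)$.

For $p'$ in this level set, $\Psi(p')=p'\cdot\mathbf J(p)$, so $\rho(p)$ is also a minimizer for $p'$. Let $z$ be the restriction to $\cY$ of a function in (a) or (b). Then $p'\cdot z=0$, by consistency in case (a) and by first-order optimality in case (b). Hence $z$ is orthogonal to $\ker H(p)$ and lies in the range of $H(p)$. By the chain rule, this range consists of scores of realized velocities.
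\end{proof}

Comparing coefficients of $y$ gives two consequences. For each inner $j$, with $e_j$ the $j$th coordinate vector,
\begin{align}\label{eq:inner}
\text{some realized velocity has }v\in e_j+\cK .
\end{align}
Also, if $\cK=\{0\}$, the velocity in (a) has $v=(1,\dots,1)$, and therefore
\begin{align}\label{eq:shared}
\sum_ic_i\av{u-\beta_io}_{\beta_i}\ \text{is constant in }y .
\end{align}
Our goal is to find $p\in\cU$ at which $\cK=\{0\}$ and the terms of \eqref{eq:shared} cannot cancel.

\subsection{Cancellation Between Nudges}

Let $L=o_k-o_1$. For nonconstant $g$, let $j$ be the largest index with $g_j\ne g_k$, and $l$ the smallest with $g_l\ne g_1$. Put $D^+(g)=o_k-o_j$ and $D^-(g)=o_l-o_1$. Directly from the definition,
\begin{align}\label{eq:tails}
\begin{aligned}
\av{g}_\beta-g_k&\sim X^+\exp\big(-\beta D^+(y-o_k+D^+/2)\big)&&\text{as }\beta y\to+\infty,\\
\av{g}_\beta-g_1&\sim X^-\exp\big(\beta D^-(y-o_1-D^-/2)\big)&&\text{as }\beta y\to-\infty,
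\end{aligned}
\end{align}
where $X^+=(g_j-g_k)\pi_j/\pi_k$ and $X^-=(g_l-g_1)\pi_l/\pi_1$ are nonzero. A sum of such terms can be constant only if its slowest decay rate occurs at least twice and the corresponding coefficients cancel.

\begin{lemma}\label{lem:cancel}
There is $L_0$, depending only on the protocol, such that the following hold.
\begin{enumerate}
\item[(a)] Let $k=2$, let $g$ be nonconstant, and let $\gamma\in\R^q$ be nonzero. If $\sum_i\gamma_i\av{g}_{\beta_i}$ is constant, then $\pi_1=\pi_2$ and the measure $\sum_i\gamma_i\delta_{\beta_i}$ is symmetric about $0$.
\item[(b)] Let $k\ge3$ and $L\ge L_0$. Then $\dim\cK\le1$. There is a smooth function $D_0$, depending only on the protocol, such that $\cK\ne\{0\}$ implies
\begin{align}\label{eq:resonance}
o_l-o_1=o_k-o_j=D_0(L)\quad\text{for some inner indices }l<j .
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
For any $k\ge2$, suppose that $\sum_i\gamma_i\av{g}_{\beta_i}$ is constant, with $g$ nonconstant and $\gamma\ne0$. Discard the terms with $\gamma_i=0$. Nudges of the same sign have distinct rates in \eqref{eq:tails}, so both signs occur. Let $\beta$ and $-\tilde\beta$ be the positive and negative nudges nearest zero, with coefficients $\gamma_+$ and $\gamma_-$.

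Letting $y\to\pm\infty$ gives $\beta D^+=\tilde\beta D^-$ and $\beta D^-=\tilde\beta D^+$. Hence $\tilde\beta=\beta$ and $D^+=D^-=:D$. With $m^+=o_k-D/2$ and $m^-=o_1+D/2$, cancellation of the coefficients reads
\begin{align}\label{eq:coef}
\begin{aligned}
\gamma_+X^+e^{\beta Dm^+}&=-\gamma_-X^-e^{\beta Dm^-},\\
\gamma_+X^-e^{-\beta Dm^-}&=-\gamma_-X^+e^{-\beta Dm^+}.
\end{aligned}
\end{align}
Multiplying these equations gives
\begin{align}\label{eq:quad}
\beta D(L-D)=\log|\gamma_-/\gamma_+| .
\end{align}

(a) Here $D=L$, so $|\gamma_+|=|\gamma_-|$. The first equation of \eqref{eq:coef} becomes $\gamma_+\pi_1^2=\gamma_-\pi_2^2$. Thus $\pi_1=\pi_2$ and $\gamma_+=\gamma_-$. In that case $\av g_\beta+\av g_{-\beta}$ is constant, so we may remove this pair and repeat.

(b) Take $\gamma_i=c_i\beta_i$ and $0\ne g\in\cK$. If $D=L$, then $g$ is constant on $\{2,\dots,k\}$ and on $\{1,\dots,k-1\}$, which is impossible for $k\ge3$. So $D<L$, and \eqref{eq:quad} gives $|\gamma_-|>|\gamma_+|$. If the protocol does not have nearest nudges $\pm\beta$ with this inequality, then $\cK=\{0\}$ and there is nothing to prove.

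Otherwise, for large $L$, equation \eqref{eq:quad} has two roots $D_0(L)<L-D_0(L)$, where $D_0$ is smooth and tends to $0$. Let $\beta'>\beta$ be the minimum of $2\beta$ and all $|\beta_i|$ that exceed $\beta$. Choose $L_0$ so that $\beta'(L-D_0)>\beta(L+D_0)$ for $L\ge L_0$.

We exclude the root $D=L-D_0$. In that case $g$ is constant on the atoms above $o_1+D_0$ and on the atoms below $o_k-D_0$. As $g$ is nonconstant, the atoms form an upper cluster in $[o_k-D_0,o_k]$ and a lower cluster in $[o_1,o_1+D_0]$, and $g$ takes one value on each. Let $P_\alpha$ and $Q_\alpha$ be the sums of $\pi_je^{\alpha(o_jy-o_j^2/2)}$ over the upper and lower clusters. Then $\sum_i\gamma_iP_{\beta_i}/(P_{\beta_i}+Q_{\beta_i})$ is constant. Expanding as $y\to+\infty$,
\[
\gamma_-\frac{P_{-\beta}}{Q_{-\beta}}-\gamma_+\frac{Q_\beta}{P_\beta}=O\big(e^{-\beta'(L-D_0)y}\big).
\]
Multiplying by $P_\beta Q_{-\beta}=O(e^{\beta Ly})$ shows that $\gamma_-P_\beta P_{-\beta}-\gamma_+Q_\beta Q_{-\beta}$ decays faster than $e^{-\beta D_0y}$. It is a finite sum of exponentials with exponents in $[-\beta D_0,\beta D_0]$, so it vanishes identically. The same argument as $y\to-\infty$ gives $\gamma_+P_\beta P_{-\beta}=\gamma_-Q_\beta Q_{-\beta}$. Together these imply $\gamma_+^2=\gamma_-^2$, a contradiction.

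Thus every nonzero $g\in\cK$ has $D^+(g)=D^-(g)=D_0(L)<L/2$. This gives \eqref{eq:resonance}. It also shows that the functional $g\mapsto g_j-g_k$ is injective on $\cK$, so $\dim\cK\le1$.
\end{proof}

\subsection{Only One Nudge Survives}

We apply these results to the family of Lemma~\ref{lem:force}.

\paragraph{Two atoms.} Suppose $k=2$ and $\cK\ne\{0\}$ at some $p\in\cU$. By Lemma~\ref{lem:cancel}(a) with $\gamma_i=c_i\beta_i$, the atoms have equal mass and the nudges come in pairs $\pm\beta$ with opposite weights. For equal masses,
\[
J_\beta=\beta\int\ell\,\dd\rho-\log\cosh\Big(\frac\beta2\big(\ell(o_1,y)-\ell(o_2,y)\big)\Big).
\]
The even terms cancel, so $J^c=\int\ell\,\dd\rho$ and $\cJ^c\ge\frac12\Var(y)$. This contradicts Lemma~\ref{lem:wide}. Hence $\cK=\{0\}$ throughout $\cU$.

Apply Lemma~\ref{lem:force}(b) to a velocity $(u^\circ,0)$ with $u_2^\circ-u_1^\circ=1$. The realized velocity with the same score has $v=0$ and $\sum_ic_i\av{u-u^\circ}_{\beta_i}\equiv0$. The measure $\sum_ic_i\delta_{\beta_i}$ is not symmetric, because $\sum_ic_i\beta_i=1$. So Lemma~\ref{lem:cancel}(a) shows that $u-u^\circ$ is constant. Therefore $\pi_2/\pi_1$ is nonconstant on $\cU$, and we can choose $p$ with $\pi_1\ne\pi_2$.

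At this $p$, \eqref{eq:shared} says that $\sum_ic_i(u_2-u_1-\beta_iL)\av{e_2}_{\beta_i}$ is constant. By Lemma~\ref{lem:cancel}(a), $\beta_iL=u_2-u_1$ for every $i$. Hence $q=1$.

\paragraph{Three or more atoms.} For fixed inner indices $l<j$, the closed subset of $\cU$ on which \eqref{eq:resonance} holds has empty interior. To see this, let $N:\R^k\to\R^2$ be the differential of
\[
(o_1,\dots,o_k)\mapsto\big(o_l-o_1-D_0(L),\ o_k-o_j-D_0(L)\big).
\]
At an interior point, $Nv=0$ for every realized velocity. By \eqref{eq:inner}, $N\cK$ then contains $Ne_l=(1,0)$ and $Ne_j=(0,-1)$, which contradicts $\dim\cK\le1$. After shrinking $\cU$, we may therefore assume $\cK=\{0\}$ throughout.

Now \eqref{eq:inner} realizes $v=e_j$ for each inner $j$. A linear relation among the positions with a nonzero inner coefficient thus holds only on a closed nowhere dense subset of $\cU$. Consider the finitely many relations
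\begin{align}\label{eq:tie}
|\beta_i|D=|\beta_{i'}|D',\qquad i\ne i',
\end{align}
where $D$ and $D'$ are distances from an extreme atom to another atom. The two distances are measured from the same end if $\beta_i\beta_{i'}>0$, and from opposite ends otherwise. Unless both are the full width $L$, the relation has a nonzero inner coefficient. Indeed, if both distances end at the same inner atom, its coefficient is $\pm(|\beta_i|-|\beta_{i'}|)$ in the first case and $\pm(|\beta_i|+|\beta_{i'}|)$ in the second. Choose $p\in\cU$ at which all relations with a nonzero inner coefficient fail.

At this $p$, put $g^i=u-\beta_io$ in \eqref{eq:shared}, and suppose some $g^i$ is nonconstant. The slowest rate in \eqref{eq:tails} must occur twice as $y\to+\infty$, and also as $y\to-\infty$. Each tie has the form \eqref{eq:tie}. It therefore has $D=D'=L$ and involves two nudges of opposite sign.

The tie at $+\infty$ gives a negative nudge $\beta_i$ with $D^-(g^i)=L$. The tie at $-\infty$ gives a positive nudge $\beta_{i'}$ with $D^-(g^{i'})=L$. Since $k\ge3$, each of $g^i$ and $g^{i'}$ takes equal values at the first two atoms. This is impossible, because $g^i-g^{i'}=(\beta_{i'}-\beta_i)o$. Hence every $u-\beta_io$ is constant, and $q=1$. \qed

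\end{document}
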